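# When Knowledge States Suffice: A Trichotomy for Secure Planning over Finite Constraint Languages with Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter, Faber, Leone, Pfeifer and Polleres observed that some secure (conformant) planning problems can be rewritten over compact states of knowledge, so that an ordinary planner solves them. We determine which constraint languages permit this. Fix a finite set Γ of relations on a finite domain, containing equality and all constants. We consider sequential planning in which initial conditions and action effects are conjunctions of Γ-constraints, while preconditions and goals are lists of forbidden partial states. There are exactly three cases.

If Γ has an edge polymorphism, every problem compiles in polynomial time into a deterministic knowledge-state domain with the same plans, and plan existence is PSPACE-complete. If Γ has a Taylor polymorphism but no edge polymorphism, plan existence is EXPSPACE-complete. It is, however, PSPACE-complete for *transparent* problems, in which the agent always knows whether an action is applicable. These compile in polynomial time into nondeterministic domains with auxiliary steps. If Γ has no Taylor polymorphism, even transparent problems are EXPSPACE-complete. The separations need no complexity assumption. The main tool is an interpolation theorem for all finite idempotent Taylor algebras, with interpolants whose size is independent of the plan length.

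**Keywords:** conformant planning, knowledge states, computational complexity, constraint satisfaction, polymorphisms, interpolation

## 1 Introduction

An agent with incomplete information needs a plan that works in every possible world. The direct way to find one is to maintain the set of possible worlds, but this set can be exponentially large. Eiter et al. [11] proposed an alternative with their language $\mathcal K$: plan over *states of knowledge*, in which each fluent is true, false or unknown.

Their paper gives evidence on both sides. For several versions of the "bomb in the toilet" problem, they constructed knowledge-state domains in which every ordinary (*optimistic*) plan is secure [11, Section 3.4]. They also proved that secure planning is NEXPTIME-complete when the plan length is given in binary, whereas optimistic planning is in PSPACE. Without a length bound, secure planning is EXPSPACE-complete [14, 19]. So small knowledge-state encodings cannot always be computed efficiently, and the question is when they exist.

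The best-known answers are sufficient conditions, which limit how many unknown fluents can influence a precondition or goal [5, 18, 20]. We allow arbitrary interaction between fluents and restrict only the kinds of constraints that describe it. In this setting we obtain necessary and sufficient conditions.

### 1.1 A Brief Overview

Three Boolean languages illustrate the three cases.

**Linear equations.** The possible worlds form an affine space. A basis is a small, exact state of knowledge, and it can be updated deterministically.

**Horn clauses.** The possible worlds can store exponentially many bits, and preconditions can read them back. If only the goal depends on the unknown facts, however, a planner can guess a small statement to remember at each step and forget the rest.

**Arbitrary clauses.** The worlds can record their own failed tests, so one test at the end is as powerful as many along the way.

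The main difficulty is to show that the second phenomenon occurs for every language with a Taylor polymorphism. This is the entire tractable side of the constraint satisfaction (CSP) dichotomy [7, 21].

### 1.2 Contributions

Let Γ be a fixed finite language with equality and constants.

**(1)** All Γ-problems have polynomial-size knowledge-state encodings if and only if Γ has an edge polymorphism. In that case the encodings can be chosen deterministic.

**(2)** All transparent Γ-problems have polynomial-size encodings, allowing nondeterminism and auxiliary steps, if and only if Γ has a Taylor polymorphism.

**(3)** In both settings, the same condition separates PSPACE-complete from EXPSPACE-complete plan existence. With a binary plan length, it separates PSPACE-completeness from NEXPTIME-completeness.

**(4)** If an idempotent Taylor operation preserves an unsatisfiable chain of relations between $n$-tuples, then the chain has inductive interpolants that are decision lists of bounded-degree polynomial tests. Each has size polynomial in $n$, however long the chain is.

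### 1.3 Structure of the Paper

Section 2 defines the planning problems, and Section 3 their encodings. Section 4 states the classification, which is derived in Section 5. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Planning over a Constraint Language

### 2.1 Syntax and Semantics

Fix a finite set $A$ of $D\ge2$ values. A *language* Γ is a finite set of relations on $A$ that contains equality and every singleton $\{a\}$. A *Γ-formula* is a conjunction of atoms with relations from Γ. A *pattern* is a conjunction of equations $x=a$. We identify formulas with their sets of solutions.

**Definition 2.1** A *Γ-problem* consists of variables $\bar x=(x_1,\dots,x_n)$, a finite set of actions, and the following data:

- an initial Γ-formula $I(\bar x)$;
- for each action α, an effect Γ-formula $E_\alpha(\bar x,\bar x')$ and a list of *blocking patterns*;
- a list of *bad patterns*.

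A *world* is a tuple $s\in A^n$. A transition $(s,\alpha,s')$ is *legal* if $(s,s')\in E_\alpha$ and $s$ matches no blocking pattern of α. If such an $s'$ exists, α is *applicable* in $s$. A *trajectory* is a sequence of legal transitions starting in $I$. For an action sequence π, let $\mathrm{Bel}(\pi)$ be the set of final worlds of trajectories along π.

**Definition 2.2** A sequence $\alpha_1\cdots\alpha_L$ is a *secure plan* if $I\ne\emptyset$, each $\alpha_j$ is applicable throughout $\mathrm{Bel}(\alpha_1\cdots\alpha_{j-1})$, and no world in $\mathrm{Bel}(\alpha_1\cdots\alpha_L)$ matches a bad pattern.

This is the notion of [11, Definition 2.16], with one action per step. To write a Γ-problem in $\mathcal K$, use a fluent for each equation $x=a$, and let default negation choose one value per variable. Atoms become `forbidden` rules, and blocking patterns become `nonexecutable` statements. Bad patterns cause a fluent that the goal excludes.

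**Definition 2.3** A problem is *transparent* if, for all π and α, the action α is applicable in all worlds of $\mathrm{Bel}(\pi)$ or in none.

This covers problems whose actions are always applicable. It also covers problems whose effects never get stuck and whose preconditions mention only known variables. Transparency can be tested in polynomial space by following two trajectories.

### 2.2 Polymorphisms

A *polymorphism* of Γ is an operation on $A$ that, applied coordinatewise, preserves every relation in Γ. Since Γ contains the constants, all polymorphisms are *idempotent*: $t(x,\dots,x)=x$. A nonempty relation is preserved by all polymorphisms if and only if it is defined by an existentially quantified Γ-formula [13].

An idempotent operation $t$ is *Taylor* if, for each position $i$, it satisfies an identity $t(\bar u)=t(\bar v)$ in two variables with $u_i\ne v_i$. An operation $e$ of arity at least three is an *edge operation* [3] if

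$$e(x,x,y,\dots,y)=e(x,y,x,y,\dots,y)=y,$$

and $e(y,\dots,y,x,y,\dots,y)=y$ whenever the single $x$ is in position four or later. Every edge operation is Taylor.

## 3 Knowledge-State Encodings

In propositional $\mathcal K$, a state is a consistent set of fluent literals. Rules have the form `caused f if B after C`. The successors of a state are the answer sets of those rules `f if B` whose condition `C` holds for that state and the chosen action. An *optimistic plan* is an action sequence along which some trajectory reaches the goal.

**Definition 3.1** An *encoding* of a Γ-problem $P$ is a propositional $\mathcal K$ domain with a goal, subject to two conditions:

1. Each step executes exactly one action, which is an action of $P$ or an auxiliary action τ.
2. Deleting τ from its optimistic plans gives exactly the secure plans of $P$.

The encoding is *deterministic* if it does not use τ, has one initial state, and has at most one successor for each state and action.

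An encoding with $m$ fluents is a finite automaton with at most $3^m$ states, in which τ is a silent move. Our lower bounds on encodings use only this fact. For upper bounds we use the converse.

**Lemma 3.2** *Suppose that the secure plans of each problem $P$ in a class are recognized by an automaton whose states are strings of polynomial length.*

*(a) If the automaton is deterministic, and its initial state, transitions and acceptance can be computed in polynomial time given $P$, then a deterministic encoding is computable in polynomial time.*

*(b) If its initial states, transitions and accepting states can be recognized in polynomial space given $P$, then an encoding is computable in polynomial time.*

*In both cases, the existence of a secure plan is decidable in PSPACE, also when its length is prescribed in binary.*

**Proof.** (a) Use a fluent for each state bit, and for each gate of NAND circuits computing the transitions and acceptance. A gate `g` with inputs `h1`, `h2` has the rules `caused g if not h1` and `caused g if not h2`. The rules of the circuit for α carry the condition `after` α, and they read the old state through their `after` parts. The rules are acyclic, so the successor is unique.

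(b) A nondeterministic polynomial-space machine with one-way input recognizes the plans. Simulate one machine step per transition as in (a), with a `total` fluent supplying the nondeterministic choice. A `forbidden` rule forces the action to be the letter consumed, or τ if none is consumed.

For the last claim, guess a run one state at a time and count its steps. □

**Example 3.3** Binary Boolean clauses have an edge polymorphism, obtained from majority. So does any language consisting of cosets of subgroups of powers of a finite group, by the operation $xy^{-1}z$ with its first two arguments exchanged. Horn clauses with at most three literals have the Taylor polymorphism $x\wedge y$, but no edge polymorphism. The language of all three-literal clauses has no Taylor polymorphism.

## 4 Complexity of Secure Planning

### 4.1 Main Problems Studied

**Secure Planning:** decide whether a given Γ-problem has a secure plan.

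**Bounded Secure Planning:** decide whether it has a secure plan of length $L$, where $L$ is given in binary.

The second problem is the one studied in [11]. Throughout, Γ is fixed, and the degrees of polynomials may depend on it.

### 4.2 Overview of Results

**Theorem 4.1** *Let Γ be a finite language with equality and constants.*

*(a) If Γ has an edge polymorphism, a deterministic encoding of any Γ-problem can be computed in polynomial time. Both decision problems are PSPACE-complete.*

*(b) If Γ has a Taylor polymorphism, an encoding of any transparent Γ-problem can be computed in polynomial time. Both decision problems are PSPACE-complete for transparent problems.*

*(c) If Γ has no edge polymorphism, then:*

1. *Secure Planning is EXPSPACE-complete, and Bounded Secure Planning is NEXPTIME-complete.*
2. *There are solvable Γ-problems of size polynomial in $n$ whose secure plans have length at least $2^{2^n}$ and whose encodings need at least $2^{n-1}$ fluents.*
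3. *There are transparent Γ-problems of size polynomial in $n$ whose deterministic encodings need at least $2^{n-1}$ fluents.*

*(d) If Γ has no Taylor polymorphism, (c1) and (c2) hold even for transparent problems.*

| Polymorphisms of Γ | All problems | Transparent problems |
|---|---|---|
| edge | PSPACE / PSPACE | PSPACE / PSPACE |
| Taylor, no edge | EXPSPACE / NEXPTIME | PSPACE / PSPACE |
| no Taylor | EXPSPACE / NEXPTIME | EXPSPACE / NEXPTIME |

Table 1: Completeness results for Secure Planning / Bounded Secure Planning.

**Effect of forgetting.** For transparent problems in the middle row, remembering everything that could matter takes exponentially many fluents, by (c3). Guessing what will matter for the rest of the plan takes polynomially many, by (b). The deliberate dropping of information discussed in [11, Section 3.5] thus gives a provable exponential saving.

**Implications for implementation.** In case (a), the request for a secure plan can be compiled away without changing the plans. In case (b), our encoding may take exponentially many auxiliary steps between two real actions. It bounds the memory of the planner, but does not preserve plan length.

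## 5 Derivation of Results

For every Γ, the two problems are in EXPSPACE and NEXPTIME, respectively: guess the actions and store $\mathrm{Bel}(\pi)$ explicitly. Both are PSPACE-hard for transparent problems, because equality, constants and patterns express propositional STRIPS [9]. An idle action pads plans to a prescribed length.

### 5.1 Languages with an Edge Polymorphism

Let $e$ be an edge polymorphism. We use the following results of Berman et al. [3] and Idziak et al. [17].

There are an integer κ and a set $\mu\subseteq A^2$ with the properties below. Call $W\subseteq R$ a *representation* of an $e$-invariant relation $R\subseteq A^n$ if two conditions hold:

- $W$ and $R$ have the same projections onto fewer than κ coordinates.
- For all $i$ and $(a,b)\in\mu$, if $R$ has two tuples that agree before coordinate $i$ and have values $a,b$ there, then so does $W$.

Every representation generates $R$ under $e$, and can be pruned efficiently to $O(n^\kappa)$ tuples. Given a representation of $R$ and a Γ-atom, a representation of their intersection is computable in polynomial time.

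It is immediate from the definition that representations are preserved by Cartesian products and by projection onto an initial segment of the coordinates.

**Proof of Theorem 4.1(a).** The automaton stores a pruned representation $W$ of $B=\mathrm{Bel}(\pi)$. The first one is obtained by intersecting $A^n$ with the atoms of $I$. If $I$ is empty, or if a test below fails, the automaton enters a rejecting sink.

On input α, it tests that $B$ misses every blocking pattern. It also tests that each $s\in W$ has an $E_\alpha$-successor. The worlds with such a successor form an $e$-invariant relation, so this test covers all of $B$. Both tests consist of adding atoms and checking emptiness.

It then forms $A^n\times B$, with the primed variables first, adds the atoms of $E_\alpha$, and projects onto the primed variables. It accepts when $B$ misses every bad pattern. Now apply Lemma 3.2(a). □

### 5.2 Strong Points

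In Sections 5.2–5.4, $\mathbf A=(A;w)$ for a Taylor operation $w$. An *algebra* is a nonempty finite member of the variety generated by $\mathbf A$. By idempotence, nonempty fibres of homomorphisms are subalgebras.

A subalgebra $B\le S$ *absorbs* $S$, written $B\lhd S$, if some term takes a value in $B$ whenever all but at most one of its arguments lie in $B$. Absorption is transitive. It is preserved by images and preimages under surjective homomorphisms, and by nonempty intersection with a subalgebra. Finitely many absorptions have a common witnessing term [2].

An algebra is *absorption-free* if no proper subalgebra absorbs it. We call it *primitive* if it is also simple and has at least two elements.

A relation $N\le S\times Q$ is *subdirect* if it projects onto both factors. It is *linked* if, in addition, its bipartite graph is connected. The components of a subdirect $N$ induce a congruence on $Q$. Hence, if $Q$ is simple, $N$ is either linked or the graph of a homomorphism $S\to Q$.

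**Fact 5.1** (Barto and Kozik [2, Section 2]) *(i) A linked subalgebra of a product of two absorption-free algebras is the whole product. (ii) An absorption-free algebra $Q$ has a term operation that remains onto $Q$ when any one argument is fixed to any value.*

The next definition is a variant of Zhuk's chains of strong subalgebras [22]. Write $B\preceq S$ if $B\lhd S$, or if $B$ is a fibre of a homomorphism from $S$ onto a primitive algebra. Let $\lll$ be the transitive closure of $\preceq$. A point $s$ is *strong in $S$* if $\{s\}\lll S$.

Every algebra has a strong point. Indeed, a nontrivial algebra either has a proper absorbing subalgebra, or is absorption-free and therefore has a primitive quotient. Note also that $\lll$ is preserved by preimages under surjective homomorphisms.

**Lemma 5.2** *Let $C\lll S$.*

*(a) If φ maps $S$ homomorphically onto a primitive $Q$, then $\varphi(C)$ is $Q$ or a singleton.*

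*(b) If $B\lll S$ meets $C$, then $B\cap C\lll C$.*

**Proof.** (a) It suffices to treat $C\preceq S$. If $C\lhd S$, then $\varphi(C)\lhd Q$, so $\varphi(C)=Q$. Otherwise $C$ is a fibre of a homomorphism ψ onto a primitive $Q'$. The image of $(\psi,\varphi)$ is either the graph of a map $Q'\to Q$, or linked and hence all of $Q'\times Q$. The claim follows in both cases.

(b) Suppose first that $B,C\preceq S$. Then $B\cap C\preceq C$: this is clear if $B$ absorbs, and follows from (a) if $B$ is a fibre. Symmetrically, $B\cap C\preceq B$.

In general, take chains $(B_i)$ and $(C_j)$ descending from $S$ to $B$ and to $C$. Induction on $i+j$, using the special case, gives $B_{i+1}\cap C_j\preceq B_i\cap C_j$ and $B_i\cap C_{j+1}\preceq B_i\cap C_j$. □

We record two consequences. If $C\lll S$, a point of $C$ is strong in $C$ exactly when it is strong in $S$. If $R\le\mathbf A^n$ and $B_i\lll\mathrm{pr}_iR$ for all $i$, then

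$$R\cap(B_1\times\dots\times B_n)\lll R\quad\text{whenever this intersection is nonempty.}\tag{1}$$

**Lemma 5.3** *Let $N\le S\times Q$ be linked, with $Q$ primitive. Its centre $Z_N=\{s:\{s\}\times Q\subseteq N\}$ absorbs $S$ and contains every strong point of $S$.*

**Proof.** Let $S_0$ be a minimal absorbing subalgebra of $S$, and put $N_0=N\cap(S_0\times Q)$. Since $N_0\lhd N$, it projects onto $Q$.

Fix $q\in Q$ and $r$ such that the walks of length $2r$ from $q$ in $N$ reach all of $Q$. These walks form an algebra, and the walks inside $N_0$ absorb it. The endpoints of the latter therefore absorb $Q$, and so exhaust $Q$. Thus $N_0$ is linked. As $S_0$ is absorption-free, Fact 5.1(i) gives $S_0\subseteq Z_N$.

The centre is the intersection of the subalgebras $\{s:(s,q)\in N\}$. It absorbs $S$ by the term of Fact 5.1(ii): pair the one exceptional argument with any of its neighbours, and choose the neighbours of the other arguments to produce any desired value in $Q$.

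Finally, every $S'\preceq S$ meets a minimal absorbing subalgebra of $S$. If $S'$ absorbs, it contains one. If $S'$ is a fibre, it meets each of them, because they map onto the primitive quotient. So $S'$ meets $Z_N$, and $N\cap(S'\times Q)$ is again linked. Continuing along a chain down to $\{s\}$ shows that $s\in Z_N$. □

**Lemma 5.4** *(a) A surjective homomorphism $f:S\to Y$ maps the strong points of $S$ onto the strong points of $Y$.*

*(b) A tuple $r\in R\le\mathbf A^n$ is strong in $R$ if and only if each $r_i$ is strong in $\mathrm{pr}_iR$.*

**Proof.** (a) If $y$ is strong, then $f^{-1}(y)\lll S$, and any strong point of this fibre is strong in $S$.

Conversely, let $s$ be strong in $S$. We use induction on the length of its chain; length zero is trivial. Let $S'\preceq S$ be the first step. By induction, $f(s)$ is strong in $Y'=f(S')$. If $S'\lhd S$, then $Y'\lhd Y$ and we are done.

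Otherwise $S'=\varphi^{-1}(q)$, with φ onto a primitive $Q$. Let $N\le Y\times Q$ be the image of $(f,\varphi)$. If $N$ is the graph of a homomorphism, then $Y'$ is one of its fibres and we are done. If $N$ is linked, then $Z_N\subseteq Y'$, and $N\cap(Y'\times Q)$ is linked with the same centre. By Lemma 5.3, $Z_N$ contains $f(s)$ and absorbs both $Y'$ and $Y$. Hence $f(s)$ is strong in $Z_N$, and therefore in $Y$.

(b) One direction follows from (a), and the other from (1). □

### 5.3 Homomorphisms Have Bounded Degree

A function $A^n\to\mathbb F_p$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. The degree of a product is at most the sum of the degrees. Composition with a coordinatewise map $A^n\to A^n$ does not increase the degree.

**Lemma 5.5** *Let a finite $p$-group $G$ act transitively and coordinatewise on $U\subseteq A^n$. Let $\varphi:U\to U_0$ be an equivariant map to a $G$-set with at most $D$ elements. For every $\xi:U_0\to\mathbb F_p$, the function $\xi\circ\varphi$ agrees on $U$ with a function of degree at most $D^D$.*

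**Proof.** A transitive $p$-group embeds, as a permutation group, in an iterated wreath product of cyclic groups of order $p$. We can therefore write each element of $\mathrm{pr}_iU$ with $D$ digits from $\mathbb F_p$, padding with zeros, so that the action is triangular. Explicitly, if $y_j(u)\in\mathbb F_p^n$ is the vector of $j$-th digits of $u$, then

$$y_j(gu)-y_j(u)\ \text{ depends only on $g$ and }y_1(u),\dots,y_{j-1}(u).\tag{2}$$

Fix $u_0\in U$. Let $G_j$ be the subgroup that preserves the first $j-1$ digit vectors of $u_0$. By (2), $\delta_j(g)=y_j(gu_0)-y_j(u_0)$ is a homomorphism $G_j\to\mathbb F_p^n$ with kernel $G_{j+1}$. Choose elements $g_{j,a}\in G_j$ whose images form a basis of $\delta_j(G_j)$. For exponents $t_{j,a}\in\{0,\dots,p-1\}$, put

$$\gamma_j=\prod_a g_{j,a}^{\,t_{j,a}},\qquad u(t)=\gamma_1\cdots\gamma_Du_0 .$$

Every element of $G_j$ lies in a coset $\gamma_jG_{j+1}$, and $G_{D+1}$ fixes $u_0$. So every element of $U$ has the form $u(t)$.

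Since $G$ is a $p$-group, any product of $D$ elements of the form $g-1$ annihilates every $\mathbb F_pG$-module of dimension at most $D$. Apply this to the permutation modules of $\mathrm{pr}_iU$ and $U_0$, after expanding each power as $g^t=\sum_{c<p}\binom tc(g-1)^c$. It follows that each digit of $u(t)$, and also $\xi(\varphi(u(t)))$, is a polynomial in the exponents of degree less than $D$.

It remains to recover the exponents from $u(t)$. The point $v=\gamma_j\cdots\gamma_Du_0$ has the same first $j-1$ digit vectors as $u_0$, and $y_j(v)-y_j(u_0)=\delta_j(\gamma_j)$. Applying (2) to $v$ and $u_0$, with $g=\gamma_1\cdots\gamma_{j-1}$, gives

$$\sum_a t_{j,a}\,\delta_j(g_{j,a})=y_j(u(t))-y_j(\gamma_1\cdots\gamma_{j-1}u_0).$$

By linear independence, each $t_{j,a}$ is a fixed linear combination of the entries on the right. The first term there has degree at most one as a function of $u(t)$. The second has degree less than $D$ in the exponents of earlier levels. By induction, $t_{j,a}$ is a function of $u(t)$ of degree at most $D^{j-1}$. Substituting into the polynomial for $\xi\circ\varphi$ proves the lemma. □

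A *unary polynomial* of an algebra $S$ is a map $x\mapsto t(x,\bar c)$, where $t$ is a term and $\bar c$ is a tuple from $S$. We need the following facts from tame congruence theory.

**Fact 5.6** (Hobby and McKenzie [16]) *Let θ be a maximal congruence of a finite algebra $S$ with a Taylor term. There is a set $U\subseteq S$ such that any two θ-inequivalent elements are sent to θ-inequivalent elements by a unary polynomial with range in $U$. Moreover, one of the following holds:*

1. *$|U|$ is a prime power, and the unary polynomials that permute $U$ act transitively on it.*
2. *$|U|=2$.*
3. *$S/\theta$ has a connected partial order that is a subalgebra of $(S/\theta)^2$.*

Here $U$ is a $\langle\theta,1\rangle$-minimal set [16, Theorem 2.8]. The alternatives correspond to type **2** (Lemma 4.20, Theorems 4.31 and 13.9), type **3** (Lemma 4.17), and types **4** and **5** (Theorem 5.26). The Taylor term excludes type **1** (Theorem 9.6).

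**Lemma 5.7** *Let φ map $S\le\mathbf A^n$ homomorphically onto a primitive $Q$ with $|Q|\le D$, and let $q\in Q$. For some prime $p\le D$, the indicator of $\varphi^{-1}(q)$ agrees on $S$ with a function $A^n\to\mathbb F_p$ of degree at most $D^{D+1}$.*

**Proof.** Apply Fact 5.6 to the kernel of φ. Alternative 3 would give a proper linked subalgebra of $Q^2$, contrary to Fact 5.1(i).

We claim that, for some $p\le D$, every $\mathbb F_p$-valued function of $\varphi(u)$ has degree at most $D^D$ on $U$. If $|U|=2$, take $p=2$; one coordinate distinguishes the two tuples.

In alternative 1, let $|U|$ be a power of $p$. Take a Sylow $p$-subgroup $G$ of the group of polynomial permutations of $U$. It is transitive, because the whole group is transitive of $p$-power degree. Polynomials act coordinatewise and respect the kernel of φ, so Lemma 5.5 applies with $U_0=\varphi(U)$. Also $p\le D$, since $G$ is transitive on $\varphi(U)$ and $2\le|\varphi(U)|\le D$. This proves the claim.

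For each $q'\ne q$, choose a polynomial $g_{q'}:S\to U$ whose induced map $\bar g_{q'}$ on $Q$ separates $q$ from $q'$. Then $\varphi(s)=q$ holds exactly when $\varphi(g_{q'}(s))=\bar g_{q'}(q)$ for all $q'\ne q$. By the claim, each of these fewer than $D$ conditions has an indicator of degree at most $D^D$. Their product is the required function. □

### 5.4 Languages with a Taylor Polymorphism

Choose one term $t$ that witnesses all absorptions between subalgebras of $\mathbf A$. Fix an integer $k$ larger than both its arity and $D^{D+1}$.

A *test* is a function $A^n\to\mathbb F_p$ of degree at most $k$, for some prime $p\le D$. For $X\subseteq A^n$, let $\mathrm{cl}(X)$ be the set of common zeros of all tests that vanish on $X$. This is a closure operator with $\mathrm{cl}(\emptyset)=\emptyset$. It does not change projections onto at most $k$ coordinates.

The closure of a subalgebra $X$ is a subalgebra. Indeed, a coordinatewise map that sends $X$ into $\mathrm{cl}(X)$ also sends $\mathrm{cl}(X)$ into itself, because composing it with a test gives a test. We can therefore replace the arguments of $w$, one at a time, by elements of $\mathrm{cl}(X)$.

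The closure of a subalgebra may add many tuples, but it adds no strong ones.

**Lemma 5.8** *Every $R\le\mathbf A^n$ has the same strong points as $\mathrm{cl}(R)$.*

**Proof.** Put $A_i=\mathrm{pr}_iR=\mathrm{pr}_i\,\mathrm{cl}(R)$. By Lemma 5.4(b), it suffices to prove the following: if $s\in\mathrm{cl}(R)$ and each $s_i$ is strong in $A_i$, then $s\in R$.

We use induction on $n$. For $n\le k$ we have $\mathrm{cl}(R)=R$. Let $n>k$ and $s'=(s_1,\dots,s_{n-1})$. Then $s'\in\mathrm{cl}(\mathrm{pr}_{<n}R)$, so $s'\in\mathrm{pr}_{<n}R$ by induction.

For each $i$, fix a strictly descending $\preceq$-chain from $A_i$ to $\{s_i\}$. Suppose that $s\notin R$. Then the $n$-th chain has consecutive members $B\preceq B^+$ such that $R$ meets $\{s'\}\times B^+$ but misses $\{s'\}\times B$.

*Case 1: $B=\varphi^{-1}(q)$, where φ maps $B^+$ onto a primitive $Q$.* Put

$$R^+=\{r\in R:r_n\in B^+\},\qquad S=\mathrm{pr}_{<n}R^+,\qquad N=\{(r_{<n},\varphi(r_n)):r\in R^+\}.$$

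By (1) and Lemma 5.2(b), $R\cap(\{s'\}\times B^+)\lll R^+$. This set therefore contains a strong point of $R^+$, and Lemma 5.4(a) shows that $s'$ is strong in $S$.

Since $(s',q)\notin N$, Lemma 5.3 shows that $N$ is not linked. So $N$ is the graph of a homomorphism ψ from $S$ onto $Q$, with $\psi(s')\ne q$. Let $f$ represent the indicator of $\psi^{-1}(q)$ as in Lemma 5.7. Writing brackets for indicators, the test

$$[x_n\in B^+]\cdot f(x_{<n})-[x_n\in B]$$

vanishes on $R$ and equals $-1$ at $s$. This contradicts $s\in\mathrm{cl}(R)$.

*Case 2: $B\lhd B^+$.* Start with the box $\{s'\}\times B$. Move its first $n-1$ factors up their chains for as long as the box stays disjoint from $R$. Call the result $\prod_iB_i$, and let $H=\{i:B_i\ne A_i\}$. Note that $n\in H$.

For $i\in H$, let $B_i^+$ be the next larger member of the chain. There is a tuple $r^i\in R$ that lies in the box, except that its $i$-th entry is in $B_i^+\setminus B_i$. For $i<n$ this follows from maximality, and for $i=n$ from the choice of $B$.

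We claim that $B_i\lhd B_i^+$ for every $i\in H$. Otherwise $B_i=\varphi^{-1}(q)$ for some $i\ne n$, where φ maps $B_i^+$ onto a primitive $Q$. Then $\psi(r)=\varphi(r_i)$ maps $R^+=\{r\in R:r_i\in B_i^+\}$ onto $Q$. Let $C$ be the intersection of $R$ with the box in which both $B_i$ and $B_n$ are enlarged by one step. As before, $C\lll R^+$.

Now $r^i,r^n\in C$ and $\psi(r^n)=q\ne\psi(r^i)$. So $\psi(C)=Q$ by Lemma 5.2(a). The set $\{r\in C:r_n\in B\}$ contains $r^i$ and absorbs $C$, so it also maps onto $Q$. An element of it that maps to $q$ lies in $\prod_iB_i$, which is impossible. This proves the claim.

The indicator of the box vanishes on $R$ but not at $s$, and it depends only on the coordinates in $H$. Hence $|H|>k$. We can thus apply $t$ to tuples $r^i$ with distinct indices $i\in H$. In each coordinate $i$, at most one argument lies outside $B_i$, and that argument lies in $B_i^+$. The result belongs both to $R$ and to the box, a contradiction. □

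A *decision list* is a sequence of tests, each labelled *accept* or *reject*. It defines the set of tuples at which the first nonzero test exists and is labelled *accept*. The tests over each field form a space of dimension $O(n^k)$, so a list of $O(n^k)$ tests takes $O(n^{2k})$ bits. We write $E(X)$ for the image of a set $X$ under a relation $E$.

**Theorem 5.9 (Interpolation)** *Let $I,Z\subseteq A^n$ and $E_1,\dots,E_L\subseteq A^n\times A^n$ be preserved by an idempotent Taylor operation $w$. Suppose that $E_L(\cdots E_1(I)\cdots)$ is disjoint from $Z$. Then there are sets $J_0,\dots,J_L$, each defined by a decision list of $O(n^k)$ tests, such that*

$$I\subseteq J_0,\qquad E_j(J_{j-1})\subseteq J_j\quad(1\le j\le L),\qquad J_L\cap Z=\emptyset.$$

*The degree $k$ and the implied constant depend only on $(A;w)$.*

**Proof.** Start with $T_0=\dots=T_L=A^n$. In terms of the current sets, define

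$$F_j=T_j\cap E_j(T_{j-1}),\qquad F'_j=T_j\cap E_{j+1}^{-1}(T_{j+1}),$$

with the boundary cases $F_0=T_0\cap I$ and $F'_L=T_L\cap Z$. A *forward update* replaces $T_j$ by $\mathrm{cl}(F_j)$. A *backward update* replaces it by $\mathrm{cl}(F'_j)$. Each $T_j$ remains closed and $w$-invariant, and can only shrink. Perform updates, one at a time, until none changes anything.

We show that all $T_j$ end up empty. An empty set empties its neighbours, so otherwise all are nonempty. Since $\mathrm{cl}(F_j)=T_j=\mathrm{cl}(F'_j)$, Lemma 5.8 shows that $F_j$ and $F'_j$ have the same strong points.

The algebra $E_j\cap(T_{j-1}\times T_j)$ projects onto $F'_{j-1}$ and onto $F_j$. By Lemma 5.4(a), every strong point of $F'_{j-1}$ therefore has an $E_j$-successor that is strong in $F_j$. Starting from a strong point of $F_0\subseteq I$, we reach a point of $F'_L\subseteq Z$. This contradicts the hypothesis.

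Thus every tuple is eventually removed from every $T_j$. Let $J_j$ consist of the tuples removed from $T_j$ by a *backward* update.

A forward update of $T_0$ removes no tuple of $I$, so $I\subseteq J_0$. A backward update of $T_L$ removes no tuple of $Z$, so $J_L\cap Z=\emptyset$. Suppose that $(s,s')\in E_j$, with $s\in J_{j-1}$ and $s'\notin J_j$. The backward update that removed $s$ requires that $s'$ had already left $T_j$. The forward update that removed $s'$ requires that $s$ had already left $T_{j-1}$. These requirements are incompatible, so $E_j(J_{j-1})\subseteq J_j$.

To describe $J_j$, maintain for each prime a basis of the tests that vanish on $T_j$. At each update of $T_j$, extend these bases and append the new tests to a list. Label them *accept* if the update is backward, and *reject* otherwise. Since $T_j$ is always closed, a tuple is removed by the first update that contributes a test not vanishing on it. So the list defines $J_j$. Its length is at most the sum of the dimensions of the test spaces. □

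**Proof of Theorem 4.1(b).** A state of the automaton consists of one world $s$ and, for each bad pattern $Z$, a decision list $J_Z$ within the bound of Theorem 5.9.

- It is initial if $s\in I$ and $I\subseteq J_Z$ for all $Z$.
- On α it may move to $(s',(J'_Z)_Z)$ if $(s,\alpha,s')$ is legal and $E_\alpha(J_Z)\subseteq J'_Z$ for all $Z$.
- It is accepting if $J_Z\cap Z=\emptyset$ for all $Z$.

These conditions can be checked in polynomial space by enumerating worlds and pairs of worlds.

An accepting run on π contains a trajectory along π. By transparency, each action is then applicable in every world reached before it. Moreover, $\mathrm{Bel}(\pi)$ is contained in each final $J_Z$, so π is secure.

Conversely, let π be secure. Then it has a trajectory, and no blocking pattern is ever met. So $\mathrm{Bel}(\pi)$ is the iterated image of $I$ under the effect relations. Patterns are $w$-invariant by idempotence, and Theorem 5.9 supplies the lists for each $Z$. Now apply Lemma 3.2(b). □

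### 5.5 Lower Bounds

Both hardness proofs use one intermediate model. A *register program* has three parts:

- a *control*, which is a propositional STRIPS problem with a fully specified initial state;
- an *address* $a\in\{0,1\}^n$, initially zero;
- constantly many *registers* $Y\subseteq\{0,1\}^n$, initially empty.

Each control action carries at most one instruction. The instruction $\mathrm{flip}(i)$ toggles $a_i$, $\mathrm{insert}(Y)$ adds $a$ to $Y$, and $\mathrm{clear}(Y)$ empties $Y$. The instruction $\mathrm{absent}(Y)$ requires that $a\notin Y$. A sequence is *valid* if it is a plan for the control and meets all these requirements.

**Lemma 5.10** *The existence of a valid sequence is EXPSPACE-hard, and NEXPTIME-hard for a length given in binary. There are solvable register programs of size polynomial in $n$ whose valid sequences all have length at least $2^{2^n}$.*

**Proof.** We simulate a one-tape Turing machine on $2^n$ cells. The content of a cell is a tape symbol, together with the machine state if the head is there. Use two banks of registers, each with one register per possible content. A configuration is stored in a bank by putting each address into the register for its content.

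The control keeps a copy of the address, so it can increment or decrement it with $O(n)$ actions. It reads a cell by choosing a content and executing absent on all other registers of the bank. Only the correct choice succeeds.

A first sweep over the addresses writes the initial configuration. To simulate a step, the control chooses a machine transition and sweeps again. It reads each cell and its neighbours, and inserts the address into the appropriate register of the other bank. At the head position it checks that the chosen transition applies and stays on the tape. It then clears the old bank and exchanges the roles of the banks. The goal is reached on reading an accepting state.

The program has polynomial size, and a machine step takes between one and $2^n\,\mathrm{poly}(n)$ actions. Together with an idle action, this gives both hardness results. For the last assertion, simulate a machine that counts through all $2^{2^n}$ binary tape contents before accepting. □

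We next extract a gadget from the absence of an edge polymorphism. It is a form of the pentagon construction of Bova, Chen and Valeriote [6].

Let $V$ be the set of binary polymorphisms of Γ, regarded as tuples indexed by $A^2$. Let $\mathsf x,\mathsf y\in V$ be the two projections. Let $M\subseteq V^3$ consist of the triples

$$\bigl(t(\mathsf x,\mathsf x,\mathsf y,\mathsf y,\mathsf y),\ t(\mathsf x,\mathsf y,\mathsf x,\mathsf y,\mathsf x),\ t(\mathsf x,\mathsf y,\mathsf x,\mathsf y,\mathsf y)\bigr),$$

where $t$ ranges over the five-ary polymorphisms. Both $V$ and $M$ are preserved by all polymorphisms. Hence they are defined by fixed existentially quantified Γ-formulas.

**Lemma 5.11** *(i) $(b,c,c)\in M$ for all $b,c\in V$. (ii) $(\mathsf y,\mathsf x,\mathsf y)\in M$. (iii) If Γ has no edge polymorphism, there is no sequence $\mathsf x=c_0,\dots,c_r=\mathsf y$ with $(\mathsf x,c_{j-1},c_j)\in M$ for all $j$.*

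**Proof.** For (i), take $t=b(c(z_1,z_2),c(z_3,z_4))$. For (ii), take $t=z_5$.

For (iii), suppose that $t_1,\dots,t_r$ witness such a sequence. Define operations in the variables $a,b,c,d$ by

$$m_0=a,\qquad m_{2j-1}=t_j(a,b,c,d,c),\qquad m_{2j}=t_j(a,b,c,d,d),\qquad m_{2r+1}=b.$$

All of them equal $a$ when $b=a$ and $d=c$. We have $m_{2j-1}=m_{2j}$ when $c=d$. We have $m_{2j}=m_{2j+1}$ when $c=a$ and $d=b$, since both sides then equal $c_j(a,b)$.

These are Day's identities [10], so the polymorphism algebra generates a congruence modular variety. By Barto's theorem [1], a finite language with this property has few subpowers, which is equivalent to having an edge polymorphism [3]. □

**Proof of Theorem 4.1(c).** We translate a register program into a Γ-problem. The control is expressed with equality, constants and patterns.

Add blocks $u_i,v_i$ for $1\le i\le n$, and a block $c_Y$ for each register. Each block consists of $D^2$ variables. Initially $u_i$ and $v_i$ are arbitrary members of $V$, and $c_Y=\mathsf x$. Quantified variables in the definitions of $V$ and $M$ become fresh scratch variables, which are primed in effects and otherwise unconstrained. The instructions are implemented as follows, with all other blocks copied unchanged.

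- $\mathrm{flip}(i)$ exchanges $u_i$ and $v_i$.
- $\mathrm{insert}(Y)$ has the effect $\bigwedge_iM(u_i,c_Y,c'_Y)$.
- $\mathrm{clear}(Y)$ sets $c'_Y=\mathsf x$.
- $\mathrm{absent}(Y)$ changes no block, and has the blocking pattern

$$v_1=\dots=v_n=\mathsf x\ \wedge\ c_Y=\mathsf y.\tag{3}$$

By Lemma 5.11(i), the effects never get stuck in a reachable world.

Consider a sequence in which no action has been blocked in any world. We claim that some world reached by it matches (3) if and only if the current address $a$ is in $Y$. Write $b_{i,0},b_{i,1}$ for the initial values of $u_i,v_i$. At address $a$ we have $u_i=b_{i,a_i}$ and $v_i=b_{i,1-a_i}$.

Suppose that $a\in Y$. Choose $b_{i,a_i}=\mathsf y$ and $b_{i,1-a_i}=\mathsf x$ for all $i$. By Lemma 5.11(ii), $c_Y$ can move from $\mathsf x$ to $\mathsf y$ at an insertion of $a$ after the last clearing of $Y$. By (i), it can stay unchanged at all other steps. The resulting world matches (3).

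Suppose that $a\notin Y$, and consider a trajectory with $b_{i,1-a_i}=\mathsf x$ for all $i$. Every insertion into $Y$ since it was last empty occurred at an address different from $a$. At each such insertion some $u_i$ was $\mathsf x$, and so $(\mathsf x,c_Y,c'_Y)\in M$. By (iii), $c_Y$ has not reached $\mathsf y$. This proves the claim.

The secure plans are therefore exactly the valid sequences. Lemma 5.10 gives (c1) and the length bound in (c2). An encoding with $m$ fluents of a solvable problem has an optimistic plan of length less than $3^m$. Hence $3^m>2^{2^n}$, and $m\ge2^{n-1}$.

For (c3), use one register and no control. Keep only the actions flip and insert, and make (3) the only bad pattern. Every action is applicable in every reachable world, so the problem is transparent. A sequence is secure exactly when its final address has never been inserted.

For each $Y\subseteq\{0,1\}^n$, take a sequence that inserts exactly $Y$ and returns to address zero. Any two of these sequences are distinguished by appending suitable flips. A deterministic encoding, completed by a rejecting sink, thus satisfies $3^m+1\ge2^{2^n}$. Again $m\ge2^{n-1}$. □

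**Proof of Theorem 4.1(d).** A finite idempotent algebra without a Taylor term has a subalgebra $B$ and a homomorphism $h$ from $B$ onto a two-element algebra whose operations are projections [8]. Apply this to the polymorphism algebra of Γ. The $h$-preimage of every Boolean relation is then invariant, and hence definable. So effects can evaluate Boolean circuits on variables over $B$, read through $h$, with scratch variables for the gates.

Express the control as before. Add bits $u_1,\dots,u_n$, initially arbitrary, and bits $c_Y$ and $\mathit{fail}$, initially zero. Implement the instructions by

$$\begin{aligned}
\mathrm{flip}(i):&\quad u_i:=\neg u_i, &\qquad \mathrm{insert}(Y):&\quad c_Y:=c_Y\vee\textstyle\bigwedge_iu_i,\\
\mathrm{clear}(Y):&\quad c_Y:=0, &\qquad \mathrm{absent}(Y):&\quad \mathit{fail}:=\mathit{fail}\vee\bigl(c_Y\wedge\textstyle\bigwedge_iu_i\bigr).
\end{aligned}$$

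The goal requires the control goal and $\mathit{fail}=0$.

Each trajectory is responsible for exactly one address, namely the one at which all its bits $u_i$ are true. Every address has such a trajectory. In it, $c_Y$ records whether that address belongs to $Y$, and $\mathit{fail}$ records whether a requirement was violated there. So the secure plans are the valid sequences.

Applicability in reachable worlds depends only on the control, so the problem is transparent. The bounds follow from Lemma 5.10 as before. □

## 6 Related Work

### 6.1 Planning Under Incomplete Knowledge

The question and the target language come from Eiter et al. [11]. Their NEXPTIME-hardness proof represents tape cells by possible worlds, and our proof of Theorem 4.1(d) follows this idea. Haslum and Jonsson [14] proved EXPSPACE-completeness of unrestricted conformant planning. Rintanen [19] proved it for deterministic actions.

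Son and Tu [20] give conditions under which reasoning with three-valued states is complete. Palacios and Geffner [18] compile deterministic conformant problems into classical ones, at a cost exponential in a width parameter. Bonet and Geffner [5] develop related bounds for belief tracking. These restrictions are incomparable with ours: they allow arbitrary relations among few relevant unknowns, while we allow any number of interacting unknowns. We know of no earlier classification of secure planning over all finite languages with constants.

### 6.2 Constraint Satisfaction

Theorem 4.1(a) applies the compact representations of [3, 17]. The same algebraic boundary governs the containment of existentially quantified Γ-formulas, by [6] together with [1]. In Theorem 4.1(c), we turn the gadget behind that result into a reusable memory of exponential size.

The theorem of Bulatov [7] and Zhuk [21] implies that a *given* plan for a transparent Taylor problem can be checked in time polynomial in the plan and the problem. It does not bound the length of a shortest plan, and its algorithms need the whole plan in memory. The recent algorithms of Zhuk [23] and Bodirsky [4] also work on the whole instance. Theorem 5.9 supplies what planning needs in addition: certificates that can be checked one step at a time, in space independent of the number of steps. Its proof uses none of these algorithms.

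Several ingredients have clear predecessors. Chains of strong subalgebras, their intersection properties, and the relaxation of a box until every restriction is essential are ideas of Zhuk [21, 22]. Sections 5.2 and 5.4 adapt them to the absorption theory of Barto and Kozik [2]. Counting modulo primes in nilpotent groups is central to [23], where it is credited in part to Barto and Kompatscher, and $p$-groups are used in [4]. Sequences of interpolants are standard in program verification [15]. For Horn clauses, the bound on the number of automaton states is akin to the simulation of two-way alternating automata by nondeterministic ones [12].

## 7 Conclusion

For sequential planning over a finite constraint language with constants, two algebraic conditions decide whether knowledge states of polynomial size can replace sets of worlds. An edge polymorphism is necessary and sufficient for arbitrary problems. A Taylor polymorphism is necessary and sufficient for transparent problems, when the encoding may guess and take auxiliary steps. If the relevant condition fails, some problems need superpolynomially many fluents in every encoding.

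We have not shown that the auxiliary steps in Theorem 4.1(b) can be removed. Our transitions are checkable in coNP, and it would suffice to find interpolants whose transitions have polynomial-time checkable proofs. The degree $k$ in our construction is also large, and we have not tried to minimize it. Concurrent actions and sensing lie outside the present classification.

## References

[1] L. Barto. Finitely related algebras in congruence modular varieties have few subpowers. *J. Eur. Math. Soc.*, 20:1439–1471, 2018.

[2] L. Barto and M. Kozik. Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. *Logical Methods in Computer Science*, 8(1), 2012.

[3] J. Berman, P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Varieties with few subalgebras of powers. *Trans. Amer. Math. Soc.*, 362:1445–1473, 2010.

[4] M. Bodirsky. Taylor CSPs are FPT when parameterized by domain size. arXiv:2612.43838, 2026.

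[5] B. Bonet and H. Geffner. Belief tracking for planning with sensing: Width, complexity and approximations. *J. Artificial Intelligence Research*, 50:923–970, 2014.

[6] S. Bova, H. Chen, and M. Valeriote. Generic expression hardness results for primitive positive formula comparison. *Information and Computation*, 222:108–120, 2013.

[7] A. Bulatov. A dichotomy theorem for nonuniform CSPs. In *Proc. FOCS*, 2017.

[8] A. Bulatov and P. Jeavons. Algebraic structures in combinatorial problems. Technical Report MATH-AL-4-2001, TU Dresden, 2001.

[9] T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence*, 69:165–204, 1994.

[10] A. Day. A characterization of modularity for congruence lattices of algebras. *Canad. Math. Bull.*, 12:167–173, 1969.

[11] T. Eiter, W. Faber, N. Leone, G. Pfeifer, and A. Polleres. A logic programming approach to knowledge-state planning: Semantics and complexity. INFSYS Research Report, TU Wien, 2001. Journal version in *ACM Trans. Computational Logic*, 5(2), 2004.

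[12] V. Geffert and A. Okhotin. Transforming two-way alternating finite automata to one-way nondeterministic automata. In *Proc. MFCS*, 2014.

[13] D. Geiger. Closed systems of functions and predicates. *Pacific J. Math.*, 27:95–100, 1968.

[14] P. Haslum and P. Jonsson. Some results on the complexity of planning with incomplete information. In *Proc. ECP*, 1999.

[15] T. Henzinger, R. Jhala, R. Majumdar, and K. McMillan. Abstractions from proofs. In *Proc. POPL*, 2004.

[16] D. Hobby and R. McKenzie. *The Structure of Finite Algebras*. Contemporary Mathematics 76, AMS, 1988.

[17] P. Idziak, P. Marković, R. McKenzie, M. Valeriote, and R. Willard. Tractability and learnability arising from algebras with few subpowers. *SIAM J. Computing*, 39(7):3023–3037, 2010.

[18] H. Palacios and H. Geffner. Compiling uncertainty away in conformant planning problems with bounded width. *J. Artificial Intelligence Research*, 35:623–675, 2009.

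[19] J. Rintanen. Complexity of planning with partial observability. In *Proc. ICAPS*, 2004.

[20] T. C. Son and P. H. Tu. On the completeness of approximation based reasoning and planning in action theories with incomplete information. In *Proc. KR*, 2006.

[21] D. Zhuk. A proof of the CSP dichotomy conjecture. *J. ACM*, 67(5), 2020.

[22] D. Zhuk. A simplified proof of the CSP Dichotomy Conjecture and XY-symmetric operations. arXiv:2404.01080, 2024.

[23] D. Zhuk. Universal algorithms for the Constraint Satisfaction Problem. arXiv:2612.39321, 2026.
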